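# Deciding the Existence of Regular Invariants for Numeric Properties of Polynomial-Growth Folds over Algebraic Data Types

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite model finder verifies a program over algebraic data types (ADTs) by discovering a *regular* invariant, one recognized by tree automata. If a safe program has no such invariant, the search never succeeds. We show that this outcome can be predicted for a class of problems whose safety is undecidable. The programs consist of *folds*: structural recursions over arbitrary ADTs, with accumulators, that combine computed values only by constructors, addition, multiplication, concatenation and Boolean conditionals. We prove that a query about folds has a regular invariant if and only if it has no solution in profinite terms. Our main theorem is that this condition is decidable if the folds have polynomial growth and the equations of the query compare only numbers or Booleans. Disequations may have any sort. Dropping either hypothesis makes the condition undecidable. We also settle a question of Kostyukov, Mordvinov and Fedyukovich on regular invariants for Peirce's law.

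## 1 Introduction

An automatic verifier looks for an inductive invariant in a fixed representation class. When it times out on a correct program, there are two possible reasons. The invariant may be hard to find, or the class may contain no invariant at all. More time can help only in the first case, so one would like to tell the two apart.

Kostyukov, Mordvinov and Fedyukovich [13] studied this issue for constrained Horn clauses (CHCs) over ADTs. Their tool RInGen turns finite models of the clauses into regular invariants. They explained the divergence of other solvers by pumping lemmas, applied by hand to individual programs. For RInGen itself, they observed that it handles parity arguments well and orderings and disequalities poorly. They also noted that the existence of a finite model is in general only semidecidable.

In this paper, we determine when regular invariants exist for programs built from folds. Examples of folds are length, size, sum, reverse, flatten, and tail-recursive versions of these. A fold may not take apart a value it has computed, other than a Boolean, so sorting is not an example.

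Our first contribution is a local–global principle (Theorem 1). For any program of folds and any query made of equations and disequations, a regular invariant exists exactly when the query has no solution in the profinite completion of the term algebra.

Our second and main contribution is a decision procedure (Theorem 8). *If the folds have polynomial growth and all equations of the query are between numbers or Booleans, then the existence of a regular invariant is decidable.* Safety is undecidable for the same class, which contains Hilbert's tenth problem. We thus obtain a class of Horn sentences, over arbitrary data types, with undecidable satisfiability and decidable finite satisfiability.

The core of the proof is a complete pumping theorem (Theorem 7). Every limit of numeric values of polynomial-growth folds is attained by pumping finitely many contexts. The values of a pumped term are polynomials in the exponents. This reduces the problem to the solvability of Diophantine equations modulo every integer, which Ax [3] proved decidable. The procedure comes with no complexity bound.

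Finally, we show that neither hypothesis can be dropped (Theorem 10), and we answer the question about Peirce's law left open in [13] (Sec. 7).

## 2 Motivating Example

Consider lists of bits. Let $ones$ and $zeros$ count the two bits, and let $rev$ reverse a list.

**Example 1** (*Inversions*). The following fold counts the pairs of positions in which a 1 precedes a 0.

```
inv(nil)        = 0
inv(cons(b, x)) = inv(x) + if(b, zeros(x), 0)
```

Every list satisfies $inv(x)+inv(rev(x))=ones(x)\times zeros(x)$. Hence neither of the following error conditions can occur:

$$Q_1:\quad inv(x)=inv(rev(x))\ \land\ ones(x)\times zeros(x)=y+y+1,$$
$$Q_2:\quad inv(x)=ones(x)\times zeros(x)+1.$$

The condition $Q_1$ fails modulo 2, and it has a regular invariant. For $Q_2$, take $x=1^{n!}\,0\,1^{n!-1}$. The two sides equal $n!$ and $2\cdot n!$, and every finite automaton confuses these numbers for large $n$. So $Q_2$ has no regular invariant.

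Here the two blocks were pumped with exponents tending to $0$ and $-1$ modulo every integer. We will show that pumping of this kind, with nested pumps allowed, explains every failure in our class.

## 3 Preliminaries

**Data types.** We fix a finite many-sorted signature of constructors in which every sort is inhabited. We write $\mathcal H_\sigma$ for the ground terms of sort $\sigma$, $\mathcal H$ for the term algebra, and $|x|$ for the number of constructors in $x$. The sorts include $Bool$ and $Nat$, and we identify $\mathcal H_{Nat}$ with $\mathbb N$. A *list sort* has exactly the constructors $nil$ and $cons$, over any element sort.

**Regular relations.** A *finite congruence* is a congruence of $\mathcal H$ with finitely many classes. Equivalently, it is the partition given by the states of a deterministic tree automaton. As in [13], a relation is *regular* if membership of a tuple depends only on the classes of its components under some finite congruence.

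**Programs.** The *built-ins* are $+$ and $\times$ on $Nat$, concatenation $+\!\!+$ on each list sort, and $\mathit{if}(b,u,v)$ at each sort.

**Definition 1.** A *program* is a finite set of function symbols called *folds*. A fold $f$ has one equation
$$f(c(x_1,\dots,x_k),\bar y)=E$$
for each constructor $c$ of the sort of its first argument, where
$$E::=x_i\mid y_j\mid h(E,\dots,E)\mid g(x_i,E,\dots,E).$$
Here $h$ is a constructor or a built-in, and $g$ is any fold. The program has *polynomial growth* if, for every fold $f$, the size $|f(x,\bar y)|$ is bounded by a polynomial in the total size of the arguments.

Total deterministic macro tree transducers [6] are programs in this sense. Boolean folds express all regular tests.

**Definition 2.** An *expression* is any term built from variables, constructors, built-ins and folds. A *query* is a conjunction of equations $E=E'$ and disequations $E\ne E'$ between expressions. It is *numeric* if each of its equations has sort $Nat$ or $Bool$.

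A query describes an error, and it is *safe* if it has no solution in $\mathcal H$. Folds may be composed freely in a query. An inequality $E\le E'$ can be written as $E+z=E'$.

**Verification conditions.** Each fold or built-in $h$ gets a predicate $R_h$ for its graph. Each defining equation becomes a Horn clause by *flattening*: every call is replaced by a fresh variable, and the corresponding atom is added to the body. The built-ins have their usual equations, by recursion on the first argument. We add the clause $eq(x,x)$ and the disequality clauses of [13]:
$$diseq(c(\bar x),c'(\bar y))\ \text{ for }c\ne c',\qquad diseq(x_i,y_i)\to diseq(c(\bar x),c(\bar y)).$$
The query is flattened into a clause with head $\bot$, using $eq$ and $diseq$. The least model of the other clauses consists of the graphs of the functions, equality and disequality.

A *regular invariant* is a Herbrand model of all these clauses in which every relation is regular. One exists if and only if the clauses have a finite model. Indeed, a finite model pulls back to $\mathcal H$ [13, Sec. 4], and a regular invariant has a finite quotient.

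**Profinite terms.** Let $\widehat{\mathcal H}$ be the inverse limit of the algebras $\mathcal H/\theta$ over all finite congruences $\theta$. It is compact and metrizable. A sequence converges if and only if its $\theta$-class is eventually constant for each $\theta$. Ordinary terms are dense, and each of them is isolated. We call the other elements *infinite*.

For $Nat$ we get the compact semiring
$$\widehat{\mathbb N}=\mathbb N\ \sqcup\ \{\omega+z\mid z\in\widehat{\mathbb Z}\},\qquad \widehat{\mathbb Z}=\varprojlim\mathbb Z/m\mathbb Z .$$
Natural numbers tend to $\omega+z$ if they tend to infinity and tend to $z$ modulo every $m$. The *residue* map $a\mapsto\bar a$ sends $n$ to $n$ and $\omega+z$ to $z$. It is a continuous homomorphism to $\widehat{\mathbb Z}$. We regard infinite elements as larger than all natural numbers. A sum is infinite if a summand is infinite, and a product is infinite if a factor is infinite and no factor is $0$. Hence the equation $a=a+z+1$ is solvable for $z$ exactly when $a$ is infinite, and then $z=\omega-1$.

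**Two known results.** We use the following theorems.

**Fact A** (Ax [3]). *It is decidable whether a finite system of polynomial equations with integer coefficients has a solution in $\widehat{\mathbb Z}$, that is, a solution modulo every positive integer.*

**Fact B** ([9, Theorem 2.1]; see [21] for words). *The maximal value of an $\mathbb N$-weighted tree automaton on inputs of size at most $n$ is either $\Theta(n^k)$ for some $k\in\mathbb N$, or $2^{\Theta(n)}$. In particular, it is bounded or grows at least linearly.*

## 4 A Local–Global Principle

We will see that all functions of a program extend continuously to $\widehat{\mathcal H}$. A *profinite solution* of a query is an assignment in $\widehat{\mathcal H}$ such that:

- the two sides of each equation have the same value;
- the two sides of each disequation do not evaluate to the same *ordinary* term.

Thus a disequation holds between two equal infinite elements.

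**Theorem 1.** *The functions of any program extend continuously to $\widehat{\mathcal H}$. A query has a regular invariant if and only if it has no profinite solution.*

*Proof.* Call a finite congruence *admissible* if the built-ins preserve it. Every finite congruence $\theta$ has an admissible refinement. On $Bool$, take equality. On list sorts, relate $x$ and $x'$ if $(x+\!\!+y)\mathrel\theta(x'+\!\!+y)$ for all $y$. On the other sorts, keep $\theta$. The result is a finite congruence preserved by $+\!\!+$ and $\mathit{if}$. It is preserved by $+$ and $\times$ because every congruence of $(\mathbb N,S)$ is.

Let $\theta$ be admissible. By induction on $x$, each map $f(x,\cdot)$ preserves $\theta$. Put $x\mathrel{\theta'}x'$ if $x\mathrel\theta x'$ and, for every fold $f$, the maps $f(x,\cdot)$ and $f(x',\cdot)$ agree on $\theta$-classes. This relation has finitely many classes, and the defining equations show that it is a congruence. The $\theta'$-classes of the arguments of any function determine the $\theta$-class of its result. This proves continuity.

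Suppose that there is a regular invariant, with congruence $\theta$. Its relations extend through $\theta$-classes to closed relations on $\widehat{\mathcal H}$, which contain the closures of the least relations. The closure of a graph is the graph of the extended function, and the closure of equality is equality. The closure of disequality contains every pair except $(a,a)$ with $a\in\mathcal H$, because an infinite element is a limit of distinct terms. A profinite solution would therefore satisfy the body of the query clause. Replacing each value by a term in its $\theta$-class would violate that clause in the invariant.

For the converse, define an interpretation $I_\theta$ for each admissible $\theta$:

- $R_h(a_1,\dots,a_k,b)$ holds if $h(a_1,\dots,a_k)\mathrel\theta b$;
- $eq$ is $\theta$;
- $diseq(a,b)$ holds unless $a=b$ and the class of $a$ is $\{a\}$.

These relations depend only on $\theta'$-classes, so they are regular. In the body of a flattened equation, each fresh variable is $\theta$-equivalent to the value of the subexpression it replaces. This follows by induction, since built-ins and the maps $g(x_i,\cdot)$ preserve $\theta$. So the head holds. The clauses for $diseq$ hold because every argument of a term with a singleton class also has a singleton class.

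Now suppose that there is no regular invariant. Then every $I_\theta$ violates the query clause. Choose admissible congruences $\theta_1\supseteq\theta_2\supseteq\cdots$ that eventually refine every finite congruence. Choose a violating assignment for each, and pass to a convergent subsequence. By continuity, the limit satisfies the function atoms and the equations exactly. If both sides of a disequation tended to $a\in\mathcal H$, they would eventually equal $a$, with class $\{a\}$. This contradicts the definition of $diseq$ in $I_{\theta_n}$. So the limit is a profinite solution. □

The theorem makes precise the observation of [13] that disequalities obstruct finite models.

**Corollary 2.** *The query $E\ne E'$ has a regular invariant if and only if $E=E'$ holds on $\mathcal H$ and $E$ takes finitely many values there.*

*Proof.* Assume that $E=E'$ on $\mathcal H$, and hence on $\widehat{\mathcal H}$. A profinite solution exists exactly when $E$ takes an infinite value. The range of $E$ on $\widehat{\mathcal H}$ is the closure of its range on $\mathcal H$. By compactness, this closure lies in $\mathcal H$ exactly when it is finite. □

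## 5 A Complete Pumping Theorem

There are uncountably many profinite terms, so Theorem 1 is not yet an algorithm. In this section, we describe their numeric values by countably many polynomial families.

### 5.1 Numeric Representations

An *$\mathbb N$-polynomial* is a polynomial with coefficients in $\mathbb N$.

**Definition 3.** A *representation* is a family of maps $\mu:\mathcal H_\sigma\to\mathbb N^{d_\sigma}$, bounded by a polynomial in $|x|$, and given by $\mathbb N$-polynomial maps $p_c$:
$$\mu(c(x_1,\dots,x_k))=p_c(\mu(x_1),\dots,\mu(x_k)).$$
It is *linear* if each $p_c$ is linear in each argument separately and no coordinate of $\mu$ is identically zero.

The size of a term is a representation. So is the vector of indicators of the classes of a finite congruence. Representations can be placed side by side, and $\mathbb N$-polynomials in their coordinates can be added as new coordinates. Every representation extends continuously to maps $\widehat{\mathcal H}_\sigma\to\widehat{\mathbb N}^{d_\sigma}$. A sum of coordinates of a linear representation is computed by an $\mathbb N$-weighted tree automaton.

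**Lemma 3.** *Given a representation $\mu$, one can compute a linear representation $\rho$ such that every coordinate of $\mu$ is a sum of coordinates of $\rho$.*

*Proof.* See Appendix A.1. □

**Lemma 4.** *Let the program have polynomial growth. Given a representation $\mu$ and an expression $E(x_1,\dots,x_n)$, one can compute a representation $\mu'$ and an $\mathbb N$-polynomial map $P$ with*
$$\mu(E(x_1,\dots,x_n))=P(\mu'(x_1),\dots,\mu'(x_n)).$$

*Proof.* See Appendix A.2. □

Intuitively, these lemmas replace all accumulators and intermediate data structures by one weighted automaton that reads the inputs of the query.

### 5.2 Idempotent Contexts

For the rest of this section, fix a linear representation $\rho$, and let $d\ge1$ bound its dimensions. A one-hole context $C$ has a matrix $M_C$ with $\rho(C[x])=M_C\,\rho(x)$. It is obtained by composing the maps $p_c$ along the path to the hole. Its entries are polynomially bounded in $|C|$, because $M_C(i,j)\le\rho_i(C[x_j])$ for a fixed term $x_j$ with $\rho_j(x_j)\ne0$.

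A *limit matrix* of sort $\sigma$ is a limit, over $\widehat{\mathbb N}$, of matrices of contexts whose hole and root have sort $\sigma$. Its *support* is the Boolean matrix of its nonzero entries.

Fix a sort and an idempotent support $e$. Write $i\to j$ if $e(i,j)=1$. This relation is transitive. Call $k$ a *loop* if $k\to k$. Every edge expands into arbitrarily long paths, so $i\to j$ implies $i\to k\to j$ for some loop $k$. Call $(i,j)$ *growing* if $i\to k\to l\to j$ for two distinct loops $k$ and $l$.

**Lemma 5.** *Let $U,X,V$ be limit matrices with support $e$.*

1. *If $i\to j\to i$, then $i=j$ and $X(i,i)=1$.*
2. *If $(i,j)$ is not growing, then $(UXV)(i,j)=\sum_{k\text{ a loop}}U(i,k)V(k,j)$. In particular, this entry does not depend on $X$.*
3. *If $(i,j)$ is growing and $X$ is a product of $n$ limit matrices with support $e$, then $(UXV)(i,j)\ge n$.*

*Proof.* (1) Take a context matrix $M$ with $\min(M,2)=\min(X,2)$ entrywise. Transitivity gives $i\to i$. If $i\ne j$ or $M(i,i)\ge2$, then $M^2(i,i)\ge2$. Hence $M^{2n}(i,i)\ge2^n$, contradicting the polynomial bound.

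(2) Consider a nonzero summand $U(i,a)X(a,b)V(b,j)$. There are loops $k,l$ with $i\to k\to a\to b\to l\to j$. The pair is not growing, so $k=l$. By (1), $a=b=k$ and $X(k,k)=1$.

(3) A path through the $n$ factors can move from $k$ to $l$ at any one of them. So $X(k,l)\ge n$. □

By (1), the indices can be ordered so that all limit matrices with support $e$ are upper triangular. They all have the same diagonal, with $1$ at the loops and $0$ elsewhere.

Let $M$ be such a matrix whose residue $\bar M$ has integer entries. The eigenvalues of $\bar M$ are $0$ and $1$. So $\bar M^n=\Pi_M(n)$ for $n\ge d$, where $\Pi_M$ is a computable matrix of integer-valued polynomials. Such polynomials extend continuously to $\widehat{\mathbb Z}$. By Lemma 5, the limit
$$M^{\omega+z}=\lim_{n\to\omega+z}M^n\qquad(z\in\widehat{\mathbb Z})$$
exists. Its growing entries are $\omega+\Pi_M(z)(i,j)$, and its other entries are those of $M^3$.

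**Definition 4.** The *$\omega$-terms* are built inductively from constructors and unary symbols $C^{\omega+n}$. Here $n\in\mathbb Z$, and $C$ is an $\omega$-term with one hole, of the same sort as its root, whose matrix has idempotent support. We extend $\rho$ by letting this symbol act as $M_C^{\omega+n}$. A *scheme* $s(z_1,\dots,z_m)$ is obtained from an $\omega$-term by replacing some of the integers $n$ by variables, in powers that do not lie inside the base $C$ of another power.

By induction, the matrices of the contexts $C$ are limit matrices with integer residues, so the definition makes sense. Schemes can be enumerated effectively. For arguments in $\widehat{\mathbb Z}$, each coordinate of $\rho(s(z_1,\dots,z_m))$ has one of two computable forms:

$$\text{a fixed natural number},\quad\text{or}\quad\omega+\Pi(z_1,\dots,z_m)\ \text{ with }\Pi\text{ an integer-valued polynomial}.\tag{1}$$

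### 5.3 Replacing a Context by Pumps

Let $K_e$ be the set of matrices of one-hole $\omega$-terms that have the fixed sort and support $e$. It is closed under products and under the powers $\omega+n$ for $n\in\mathbb Z$. The next lemma says that one fixed sequence of pumps can imitate the middle of any long product in $K_e$.

**Lemma 6.** *There are $M_1,\dots,M_m\in K_e$, with $m\ge1$, such that*
$$G_e(n_1,\dots,n_m)=M_1^{\omega+n_1}\cdots M_m^{\omega+n_m}$$
*has the following property. If $U$ and $V$ are products of $d$ elements of $K_e$, and $X\in K_e$, then $UXV$ and $U\,G_e(n_1,\dots,n_m)\,V$ have the same residue for some integers $n_1,\dots,n_m$.*

*Proof.* Ranks, images and kernels refer to residues and are taken over $\mathbb Q$. Let $r$ be the number of loops. Every element of $K_e$ has rank at least $r$.

*Long products have rank $r$.* We show by induction on $b$ that a product of $a\ge b$ upper triangular $b\times b$ matrices with a common $0/1$ diagonal has rank equal to the number of ones. Let $A_1,\dots,A_a$ be the leading $(b-1)\times(b-1)$ blocks. If the last diagonal entry is $1$, the rank is $1+\operatorname{rank}(A_1\cdots A_a)$. If it is $0$, the image lies in the image of $A_1\cdots A_{a-1}$. The induction hypothesis applies in both cases.

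*Inverses.* Let $Y\in K_e$ have rank $r$. The identities $\Pi_Y(a)\Pi_Y(b)=\Pi_Y(a+b)$ and $\bar Y\,\Pi_Y(a)=\Pi_Y(a)\bar Y=\Pi_Y(a+1)$ hold for large integers, hence for all integers. So $\Pi_Y(0)$ is an idempotent with the image and kernel of $\bar Y^d$. By equality of ranks, these are the image and kernel of $\bar Y$. Moreover,
$$\Pi_Y(0)=\bar Y\,\Pi_Y(-1)=\Pi_Y(-1)\,\bar Y .\tag{2}$$

*A group.* Fix $W=M^\omega$ for some $M\in K_e$. Its residue is an idempotent of rank $r$. Put
$$\Gamma=\{\overline{WXW}\mid X\in K_e\}.$$
Every $Y=WXW$ has the image and kernel of $W$, so $\Pi_Y(0)=\bar W$. By (2), $\Gamma$ is a group with identity $\bar W$, and the $n$-th power of $\bar Y$ in $\Gamma$ is $\Pi_Y(n)$.

The map $\bar Y\mapsto\bar Y+(I-\bar W)$ embeds $\Gamma$ in the group of upper unitriangular integer matrices. Every subgroup of that group is polycyclic, and hence is a product of finitely many cyclic subgroups [20]. Choose $M_1,\dots,M_m$ of the form $WXW$ whose residues generate these cyclic subgroups. Then every element of $\Gamma$ is the residue of some $G_e(n_1,\dots,n_m)$.

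*Moving the middle into the group.* The matrices $U$ and $Y=UWU$ have rank $r$, so they have the same image. Hence $\bar U=\Pi_Y(0)\bar U$. By (2),
$$\bar U=\overline{UWU'},\qquad\text{where } U'=U\,Y^{\omega-1}U\in K_e .$$
The same argument with kernels gives $\bar V=\overline{V'WV}$ for some $V'\in K_e$. Therefore
$$\overline{UXV}=\bar U\cdot\overline{W(U'XV')W}\cdot\bar V,$$
and the middle factor lies in $\Gamma$. □

**Theorem 7** (Pumping). *For every linear representation $\rho$ and sort $\sigma$,*
$$\rho(\widehat{\mathcal H}_\sigma)=\{\rho(s(z_1,\dots,z_m))\mid s\text{ a scheme of sort }\sigma,\ z_1,\dots,z_m\in\widehat{\mathbb Z}\}.$$

*Proof.* The left side is the closure of $\rho(\mathcal H_\sigma)$, so it contains the values of schemes.

Conversely, let $v\in\rho(\widehat{\mathcal H}_\sigma)$, and let $t\in\mathbb N$ bound its finite coordinates. On $\widehat{\mathbb N}$, write $a\sqsubseteq b$ if $a=b$, or if $a$ is a natural number greater than $t$ and $b=\omega+a$. This relation is transitive and is preserved by $+$ and $\times$. Extend it entrywise to vectors and matrices.

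A *padded term* is an $\omega$-term built from constructors and the contexts $G_e(n_1,\dots,n_m)$ of Lemma 6. We count each such context as a single unary node. Given $x\in\mathcal H_\sigma$, choose a padded term $s$ with $\rho(x)\sqsubseteq\rho(s)$ and with as few nodes as possible. One exists, since $x$ itself qualifies. We claim that the height of $s$ is bounded independently of $x$.

Color each pair of nodes on a branch of $s$ by their sorts and by the support of the context between them. If the branch is long enough, Ramsey's theorem gives $2d+t+3$ nodes all of whose pairs have one color. These nodes have the same sort, and the common support $e$ is idempotent. They delimit $2d+t+2$ consecutive contexts. Let $U$, $X$ and $V$ be the matrices of the first $d$, the middle $t+2$, and the last $d$ of them.

Choose $G=G_e(n_1,\dots,n_m)$ by Lemma 6. Then $UXV$ and $UGV$ have the same residue. By Lemma 5, their non-growing entries are equal, and the growing entries of $UXV$ exceed $t$. The growing entries of $UGV$ are infinite, because $G$ is a limit of arbitrarily long products. Hence $UXV\sqsubseteq UGV$.

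Replacing the middle contexts by the single node $G$ gives a smaller padded term $s'$ with $\rho(x)\sqsubseteq\rho(s)\sqsubseteq\rho(s')$. This contradiction proves the claim. Consequently, all the chosen padded terms are instances of finitely many schemes.

Now take terms $x_n$ with $\rho(x_n)\to v$, and let $s_n$ be their padded terms. Passing from $\rho(x_n)$ to $\rho(s_n)$ preserves residues, preserves entries that are at most $t$, and decreases no entry. Thus $\rho(s_n)\to v$. Infinitely many $s_n$ are instances of one scheme. The values of that scheme over $\widehat{\mathbb Z}$ form a compact set, which therefore contains $v$. □

## 6 Deciding the Existence of Regular Invariants

### 6.1 The Procedure

**Theorem 8** (Main theorem). *There is an algorithm that takes a signature, a program of polynomial growth and a numeric query, and decides whether the query has a regular invariant. Safety is undecidable for the same inputs.*

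Polynomial growth is a promise about the input. The algorithm does not need to be given the polynomial.

*Proof.* The existence of a regular invariant is semidecidable by searching for finite models. By Theorem 1, it remains to semidecide the existence of a profinite solution.

*Removing disequations.* For a term $a$, let $\chi_a$ be the indicator of $\{a\}$. It is a coordinate of a representation. A disequation $E\ne E'$ holds in the profinite sense if and only if one of the following holds:

- $E$ is infinite, that is, $|E|=|E|+z+1$ for some value of a new variable $z$;
- $\chi_a(E)=1$ and $\chi_a(E')=0$ for some $a\in\mathcal H$.

A *case* of the query selects one alternative, and a term $a$ if needed, for each disequation. The cases can be enumerated.

*Removing the program.* The identity on $Nat$ and $\chi_{true}$ on $Bool$ are also coordinates of a representation. Since the query is numeric, Lemmas 4 and 3 turn each case into a system of equations
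$$P_j(\rho(x_1),\dots,\rho(x_n))=P'_j(\rho(x_1),\dots,\rho(x_n)).\tag{3}$$
Here $\rho$ is a linear representation, and $P_j,P'_j$ are $\mathbb N$-polynomials. The identities in those lemmas extend to $\widehat{\mathcal H}$ by continuity. So the case and the system have the same profinite solutions.

*Removing terms.* By Theorem 7, system (3) is solvable if and only if there are schemes $s_1,\dots,s_n$, with disjoint variables, whose values satisfy it for some exponents in $\widehat{\mathbb Z}$. Fix such a tuple of schemes. Both sides of each equation then have one of the forms (1).

If both sides are finite, we compare them. If exactly one is finite, the equation fails. If both are infinite, the equation says that two integer-valued polynomials agree. We may clear denominators because $\widehat{\mathbb Z}$ is torsion-free. Fact A decides the resulting system.

We enumerate all cases and all tuples of schemes, in parallel with the search for finite models. Exactly one of the two searches succeeds.

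Finally, every equation between two $\mathbb N$-polynomials is a numeric query over the empty program. So safety is undecidable by Matiyasevich's theorem [16]. □

When no regular invariant exists, the algorithm returns a checkable certificate: a case, together with one pumping scheme for each variable. The theorem also solves a separation problem.

**Corollary 9.** *Let $A,B\subseteq\mathbb N^k$ be the ranges of two tuples of expressions of a program of polynomial growth. It is decidable whether some regular subset of $\mathbb N^k$ contains $A$ and is disjoint from $B$. It is undecidable whether $A$ and $B$ are disjoint.*

*Proof.* Regular sets are the traces of clopen subsets of $\widehat{\mathbb N}^k$. So a separator exists exactly when the closures of $A$ and $B$ are disjoint. This means that the query equating the two tuples, with disjoint variables, has no profinite solution. Theorems 1 and 8 apply. For undecidability, compare the range of a pair of $\mathbb N$-polynomials with the range of $(y,y)$. □

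### 6.2 Both Hypotheses Are Needed

**Theorem 10.** *The existence of a regular invariant is undecidable, even for safe queries, in each of the following settings:*

1. *programs of linear growth, with queries that may equate lists;*
2. *programs of exponential growth, with numeric queries.*

*Proof.* We reduce from the infinite Post correspondence problem. It is undecidable whether two non-erasing morphisms $g,h:A^*\to\{0,1\}^*$ agree on some infinite word [18, 8]. By König's lemma, such a word exists if and only if

$(*)$ for every $k$, there is a finite word $w$ such that $g(w)$ and $h(w)$ have a common prefix of length $k$.

In both settings we construct a safe query that has a profinite solution exactly when $(*)$ holds. Theorem 1 then gives the result.

(1) The morphisms $g,h$ and the length function $len$ are folds of linear growth. Take the query
$$g(x)=p+\!\!+s\ \land\ h(x)=p+\!\!+s'\ \land\ len(p)=len(p)+z+1 .$$
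The last equation makes the query safe, and forces $p$ to be infinite in a profinite solution. An automaton can remember the first $k$ letters of a list, so close approximations of a profinite solution witness $(*)$.

Conversely, let $g(\alpha)=h(\alpha)$ for an infinite word $\alpha$. Let $x_n$ and $p_n$ be the prefixes of length $n$ of $\alpha$ and $g(\alpha)$. With suitable $s_n$ and $s'_n$, they satisfy the first two equations. A limit point, with $z=\omega-1$, is a profinite solution.

(2) Let $G(x)$ and $H(x)$ be the numbers with binary digits $g(x)$ and $h(x)$, least significant first. Let $T(x)=2^{len(x)}$. These are folds of exponential growth. Take the query
$$G(x)+T(x)\times y=H(x)+T(x)\times y'\ \land\ len(x)=len(x)+z+1 .$$
It is safe, and $x$ is infinite in every profinite solution. A close approximation $w$ of $x$ has length at least $k$ and satisfies $G(w)\equiv H(w)\pmod{2^k}$. This gives $(*)$.

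Conversely, the prefixes $x_n$ above satisfy $G(x_n)\equiv H(x_n)\pmod{2^n}$. So the first equation holds for suitable $y_n$ and $y'_n$, and we again take a limit point. □

## 7 Case Study

The case study of [13] concerns a type checker for the simply typed lambda calculus. It is not a fold, and we treat it directly. Its clauses define $typeCheck(\Gamma,e,t)$ by the rules for variables, abstraction and application. Types are built by $\to$ from finitely many primitive types. Let $\pi(a,b)=((a\to b)\to a)\to a$ be Peirce's law. The authors left open whether these clauses have a regular Herbrand model satisfying
$$\forall e\ \exists a,b.\ \neg\,typeCheck(empty,e,\pi(a,b)).$$
The answer depends on the number of primitive types.

**Proposition 1.** *Assume that there are at least three variable names. Such a regular model exists if and only if there are at least two primitive types.*

*Proof.* With two primitive types, we use the standard three-valued refutation of Peirce's law. On $\{0,\frac12,1\}$, let $u\to t$ be $1$ if $u\le t$, and $t$ otherwise. Give two primitive types $a,b$ the values $\frac12$ and $0$, and give the others any values. Let $typeCheck(\Gamma,e,t)$ hold if the minimum of the values of the types in $\Gamma$ is at most the value of $t$. The empty minimum is $1$. This relation is regular and closed under the typing rules, and $\pi(a,b)$ has value $\frac12$.

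Now let $o$ be the only primitive type, and evaluate types classically with $o$ false. By induction, every true type is inhabited, and for every false type $t$, both $t\to o$ and $o\to t$ are inhabited. The inhabitants can be built from the combinators $S$ and $K$, which need three names. Hence every instance of $\pi$ is inhabited.

Take a regular model of the typing clauses. Choose representatives $(a_j,b_j)$, for $1\le j\le n$, of all pairs of classes of types. Let $e_j$ inhabit $\pi(a_j,b_j)$. Let $p_i$ be the lambda term that returns the $i$-th of $N$ arguments, which needs only two names. For large $N$, some $n$ distinct projections $p_{i_1},\dots,p_{i_n}$ lie in one class.

Apply each of them to the same argument list, which has $e_j$ at position $i_j$ and $e_1$ at the remaining positions. The resulting terms lie in one class, and the $j$-th has type $\pi(a_j,b_j)$. By regularity, the model gives each of them the type $\pi(a,b)$ for all $a$ and $b$. So the assertion fails. □

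## 8 Related Work

**Regular invariants.** Finite models and tree automata were used for verification by Lisitsa [14], Haudebourg, Genet and Jensen [10], and Kostyukov, Mordvinov and Fedyukovich [13]. These methods search for an invariant and may diverge when there is none. Later work enlarged the representation classes with convoluted automata [15] and synthesized catamorphisms [12]. We know of no earlier procedure that decides the existence of regular invariants for a class of recursive ADT programs as large as that of Theorem 8.

**Profinite methods.** The link between separation by finite algebras and disjointness of profinite closures is standard; see Almeida [1]. Theorem 1 applies it to inductive invariants of folds. Its continuity argument is the usual proof that inverse images under macro tree transducers preserve regularity [6]. Combining a search for finite algebras with a search for $\omega$-terms follows the tameness method of Almeida and Steinberg [2]. Our schemes also carry unknown exponents in $\widehat{\mathbb Z}$, which Ax's theorem handles. For queries built only from $+$ and $\times$, the decision procedure is essentially that of Ax.

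**Separability and closures.** Choffrut and Grigorieff [4] decided separability of semilinear sets by regular subsets of $\mathbb N^k$. Clemente, Czerwiński, Lasota and Paperman [5] did so for reachability sets of vector addition systems. Disjointness is decidable in both settings. Corollary 9 extends the semilinear case to a setting where it is not. Hrushovski, Ouaknine, Pouly and Worrell [11] proved a result in the same spirit for another topology: Zariski closures of reachable sets of affine programs are computable. The infinite Post problem was used to prove undecidability of invariant existence in [7].

**Polynomial growth.** Triangular structure in polynomially bounded matrix semigroups goes back to Schützenberger [19]. Growing pairs are the ambiguity pattern of Weber and Seidl [21], extended to weighted tree automata in [9]. The rank argument in Lemma 6 uses standard ideas from the theory of matrix semigroups [17]. The new steps are the elimination of accumulators in Lemma 4 and the exact description of profinite values in Theorem 7.

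## 9 Conclusion

For programs built from folds, regular invariants exist exactly when there is no profinite counterexample. For polynomial growth and numeric queries, pumping schemes account for all such counterexamples. One can therefore decide whether an exhaustive finite model search will succeed, although one cannot decide safety.

We have not bounded the size of the schemes or of the invariants. It also remains open whether the existence of elementary invariants, with or without size constraints, is decidable for the same class.

## A Proofs of Lemmas

We use repeatedly that truncation $n\mapsto\min(n,B)$ is a homomorphism onto a finite semiring. Hence the truncation of a representation is computed by a finite tree automaton.

### A.1 Linearization

*Proof of Lemma 3.* The *type* of a term $x$ consists of its sort and the vector $\min(\mu(x),2)$. We consider only types of actual terms. A coordinate is *large* in a type if its entry is $2$.

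For a type $q$ and a monomial $m$ in its large coordinates, let $\langle q,m\rangle(x)$ be $m(\mu(x))$ if $x$ has type $q$, and $0$ otherwise. This function is polynomially bounded and not identically zero. Each coordinate of $\mu$ is a sum of such functions with $\deg m\le1$.

Consider a transition $c(q_1,\dots,q_k)\to q$ between types. Let $p$ be $p_c$ with the known values $0$ and $1$ substituted for the coordinates that are not large. Then $m(p)$ is a sum of products $m_1\cdots m_k$, where $m_j$ is a monomial in the large coordinates of the $j$-th argument. Call each such pair $(q_j,m_j)$ a *successor* of $(q,m)$. Summing over transitions expresses $\langle q,m\rangle(c(x_1,\dots,x_k))$ multilinearly in the values $\langle q_j,m_j\rangle(x_j)$.

We close the pairs with $\deg m\le1$ under successors. If the degrees stay bounded, this process terminates and yields $\rho$.

To bound the degrees, define a *step* to consist of a transition, a position $j$, and one monomial of $p_i$ for each large coordinate $i$ of $q$. Its matrix $D$ is indexed by pairs of a type and a large coordinate. The entry at $((q,i),(q_j,i'))$ is the exponent of coordinate $i'$ of the $j$-th argument in the monomial chosen for $i$. All other entries are zero.

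If $D_1\cdots D_n\ne0$, the steps fit together along a path. Filling all open positions with fixed terms of the required types gives a term $x$ of size $O(n)$. Large coordinates are at least $2$, so $\mu_i(x)\ge2^s$, where $s$ is the sum of row $(q,i)$ of the product. Since $\mu$ is polynomially bounded, the sum of all entries of $D_1\cdots D_n$ is $O(\log n)$. This sum is computed by an $\mathbb N$-weighted automaton reading the steps. By Fact B, it is bounded.

Finally, consider a chain of $n$ successors that starts from a single variable. Give weight $1$ to the variables at its end. Working backwards, give each variable $i$ the maximal weight of the $j$-th argument's part of a monomial of $p_i$, where $j$ is the position taken by the chain. The weight of the monomials does not increase along the chain. The initial weight is a row sum of $D_1\cdots D_n$ for the maximizing steps. So the final degree is bounded. □

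### A.2 Composition with Expressions

*Proof of Lemma 4.* By induction on the expression, it suffices to treat one function symbol applied to variables. Constructors are covered by Definition 3.

**Built-ins.** We construct a representation $\nu$ such that $\mu$ is an $\mathbb N$-polynomial function of $\nu$, and every built-in acts on $\nu$ by an $\mathbb N$-polynomial map. Start with $\rho$ from Lemma 3.

On a list sort, let $\nu(x)$ be the matrix of the context $x+\!\!+\square$. It is polynomially bounded (Sec. 5.2). We have $\rho(x)=\nu(x)\rho(nil)$ and $\nu(x+\!\!+y)=\nu(x)\nu(y)$. Also, $\nu(cons(a,x))$ is the product of a matrix linear in $\rho(a)$ with $\nu(x)$.

On $Nat$, we have $\rho(n)=A^n\rho(0)$, where $A$ is the matrix of $S(\square)$. Its powers are polynomially bounded. By Kronecker's theorem, its nonzero eigenvalues are roots of unity. So we can compute $T$ and $L$ such that $\rho(r+Lk)$ is polynomial in $k$ for each $T\le r<T+L$. Replacing $L$ by a multiple makes the coefficients integers. Increasing $T$ then makes them nonnegative.

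Write each $n$ uniquely as $r+Lk$, where either $r<T$ and $k=0$, or $T\le r<T+L$. Let $\nu(n)$ consist of $k$ and the indicator vector of $r$. The operations $S$, $+$ and $\times$ act on $\nu$ by $\mathbb N$-polynomials. For example, if $rs$ decomposes as $r'+Lc$, then $(r+La)(s+Lb)$ decomposes as
$$r'+L(c+rb+sa+Lab).$$
We sum these formulas over $r$ and $s$, multiplied by the corresponding indicators.

On $Bool$, let $\nu$ be the indicator vector. Then $\mathit{if}$ acts polynomially at every sort. On the remaining sorts, let $\nu=\rho$. At every sort, $\rho$ is an $\mathbb N$-polynomial function of $\nu$. Hence all constructors act polynomially on $\nu$, as required.

**Folds.** Introduce a vector $Y_j$ of formal variables for each parameter $y_j$. By recursion on $x$, define a tuple $P_{f,x}$ of $\mathbb N$-polynomials in these variables. To do so, evaluate the right side of the equation for $f$ with $\nu(x_i)$ for $x_i$, with $Y_j$ for $y_j$, and with $P_{g,x_i}$ for $g(x_i,\cdot)$. Constructors and built-ins act by their polynomial maps. Then
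$$\nu(f(x,y_1,\dots,y_l))=P_{f,x}(\nu(y_1),\dots,\nu(y_l)).\tag{4}$$
The degree of $P_{f,x}$ may be unbounded in $x$. We bound it after substituting for the variables that take small values.

Partition each sort according to the set of nonzero coordinates of $\nu$. Choose $B$ such that, on each part, each coordinate is either at most $B$ or unbounded. Call $\min(\nu(y),B+1)$ the *$B$-type* of $y$. For a tuple $\mathbf q$ of $B$-types of actual terms, let $P_{f,x,\mathbf q}$ result from substituting the known value for every variable whose entry in $\mathbf q$ is at most $B$.

By polynomial growth, the left side of (4) is $O(N^D)$ for a fixed $D$, where $N$ is the total size of the arguments. We claim that every exponent in $P_{f,x,\mathbf q}$ is at most $D$.

Take a monomial of $P_{f,x}$ that survives the substitution. All its variables are nonzero in $\mathbf q$. Let one of its remaining variables, belonging to $y_j$, have exponent $n$. By the choice of $B$, this coordinate is unbounded on the part that contains the terms of $B$-type $q_j$. Apply Lemma 3 and Fact B to its product with the indicator of that part. We obtain $\varepsilon>0$ and infinitely many $y_j$ in the part on which the coordinate is at least $\varepsilon|y_j|$. Keep $x$ fixed, and fix the other parameters with their types from $\mathbf q$. Then (4) gives $(\varepsilon|y_j|)^n=O(|y_j|^D)$, so $n\le D$.

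Let $\kappa(x)$ be the finite vector consisting of $\nu(x)$ and all coefficients of all the $P_{f,x,\mathbf q}$. Each coefficient is at most the value of (4) at a fixed tuple of type $\mathbf q$. So $\kappa$ is polynomially bounded. Let $\mu'(x)$ consist of $\kappa(x)$ and the indicator vector of $\min(\kappa(x),B+1)$.

We check that $\mu'$ is a representation. Fix a constructor $c$, a tuple $\mathbf q$, and the truncations of $\kappa(x_1),\dots,\kappa(x_k)$. These data determine the $B$-type of every subexpression on the right side of the equation for $f(c(x_1,\dots,x_k),\bar y)$. A coordinate of a subexpression whose type entry is at most $B$ is a constant polynomial, because every remaining variable has a value greater than $B$. Thus each call $g(x_i,\cdot)$ can be evaluated using $P_{g,x_i,\mathbf q'}$ for a known tuple $\mathbf q'$.

It follows that the new coefficients are $\mathbb N$-polynomials in $\kappa(x_1),\dots,\kappa(x_k)$. The new truncation is determined by the old ones. Summing over the cases, multiplied by their indicators, gives the maps $p_c$ for $\mu'$. Moreover,
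$$\nu(f(x,\bar y))=\sum_{\mathbf q}\,[\bar y\text{ has }B\text{-type }\mathbf q]\cdot P_{f,x,\mathbf q}(\nu(y_1),\dots,\nu(y_l))$$
is an $\mathbb N$-polynomial map in $\mu'(x),\mu'(y_1),\dots,\mu'(y_l)$.

It remains to find $B$ and $D$ effectively. For a candidate pair, form the recurrences above and discard all monomials with an exponent greater than $D$. The truncation of $\kappa$ is computed by a finite automaton. Exploring its reachable states bottom-up shows whether a discarded coefficient is ever nonzero. If none is, then the recurrences are exact by induction on $x$, and the construction is correct. Some pair passes this test, so we enumerate pairs until one does. □
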